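# A Square-Root Plateau in the Single-Error Detection Threshold of Matrix-Dependent Analog Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog error-correcting codes (Analog ECCs) protect a vector-matrix product by appending $r$ parity columns to an $\ell\times k$ matrix. Their single-error detection threshold is $2(\mathsf h_1+1)$ times the noise level, where $\mathsf h_1$ is the 1-height of the code. Jiang et al. proved that $\mathsf h_1\ge k/r$ for a linear code that serves all matrices. We study how far this can be improved when the parity columns and the decoder may depend on the matrix.

Let $\mathsf H$ be the best 1-height for the worst matrix. We show that $\mathsf H\le\lceil \ell/r+\sqrt\ell\,\rceil$ for every $k$. Our main result is a matching lower bound:
$$\mathsf H=\Theta\big(\ell/r+\sqrt\ell\,\big)\qquad\text{for } k\ge\ell^2,\quad r\le\ell^{1-\gamma},\quad \gamma>0\text{ fixed}.$$
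Thus, in this range, parity columns beyond the first $\sqrt\ell$ gain only a constant factor. For fixed $\epsilon>0$, $k\ge\ell^2$ and $\epsilon\ell\le r\le(1-\epsilon)\ell$, we prove that $\mathsf H$ equals $\sqrt{\ell/\log\ell}$ up to a factor $O(\log\log\ell)$. Finally, if $r\le(1-\epsilon)\ell$, $k/r\to\infty$ and $k/r=o(\sqrt{\ell/\log\ell})$, then $\mathsf H=(1+o(1))k/r$, so the bound of Jiang et al. persists with its leading constant.

## I. Introduction

An approximate multiplier stores a real $\ell\times k$ matrix $A$ and returns $u^TA$ on input $u\in\mathbb R^\ell$. Every output entry carries noise of magnitude at most $\delta$, and a fault may add a much larger error. To detect faults, one stores $r$ further columns $P$, as in the checksum method of Huang and Abraham [3].

Roth's theory of Analog ECCs [1] measures the quality of such a scheme. For a nonzero linear code $\mathcal C\subseteq\mathbb R^n$, the 1-height $\mathsf h_1(\mathcal C)$ is the maximum, over nonzero codewords, of the largest absolute entry divided by the second largest. Every single error exceeding $\Delta$ can be detected without false alarms exactly when $\Delta\ge2(\mathsf h_1(\mathcal C)+1)\delta$. For higher heights and for error correction, see [6], [7].

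Block checksums give a $[k+r,k]$ code of height at most $\lceil k/r\rceil$ [1]. Jiang et al. [2] proved that every $[k+r,k]$ code satisfies
$$\mathsf h_1(\mathcal C)\ge k/r,\tag{1}$$
and interpreted this as the optimality of partitioned checksums for matrix multiplication. Their proof combines hyperplane separation with a trace inequality, a form of which goes back to Fan and Hoffman [4]. Applying Lavi's recent rank bound [5, Theorem 3.3] to their auxiliary matrix raises (1) to $\lceil k/r\rceil$. So nothing is left to gain among $[k+r,k]$ linear codes.

However, the outputs of the multiplier lie in the row space $\mathcal C(A,P)$ of $[A\ P]$, whose dimension is at most $\ell$. When $k>\ell$, the bound (1) does not apply to this code, and a scheme designed for the stored matrix might do better. We therefore define
$$\mathsf H(k,\ell,r):=\sup_{0\ne A\in\mathbb R^{\ell\times k}}\ \inf_{P\in\mathbb R^{\ell\times r}}\mathsf h_1\big(\mathcal C(A,P)\big)$$
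and ask two questions.

**Problem A: For which $k,\ell,r$ does the bound $k/r$ remain valid, asymptotically, for $\mathsf H(k,\ell,r)$?**

**Problem B: What replaces this bound for wide matrices, say for $k\ge\ell^2$?**

Table I gives our results on Problem B. For Problem A, we show that $\mathsf H=(1+o(1))k/r$ when $r\le(1-\epsilon)\ell$ and $1\ll k/r\ll\sqrt{\ell/\log\ell}$. On the other hand, $\mathsf H=o(k/r)$ when $k\gg\ell$ and $k/r\gg\sqrt\ell$.

*Table I. The optimal height for $k\ge\ell^2$ and $\ell\to\infty$, with $\gamma,\epsilon\in(0,1/2)$ fixed.*

| Redundancy | $\mathsf H(k,\ell,r)$ | Theorems |
|---|---|---|
| $r=o(\sqrt\ell)$ | $(1+o(1))\,\ell/r$ | 4 |
| $\sqrt\ell\le r\le\ell^{1-\gamma}$ | $\Theta(\sqrt\ell)$ | 4, 6 |
| $\epsilon\ell\le r\le(1-\epsilon)\ell$ | $\sqrt\ell\,(\log\ell)^{-1/2+o(1)}$ | 8, 9 |
| $r\ge(1+\epsilon)\ell$ | $\Theta(1)$ | 4 |

The closest earlier work outside coding theory is in convex geometry. The term $\sqrt\ell$ in our upper bound is the one familiar from John's theorem and from Barvinok's polytope approximations [8]. Szarek and Tomczak-Jaegermann [9], developing a method of Gluskin, showed that Gaussian bodies keep an isolated block in every large quotient. A lower bound of order $\sqrt{\ell/\log\ell}$ for sufficiently wide matrices is implicit in their proof. Theorem 6 borrows their decoupling and net scheme, and removes the logarithm for $r\le\ell^{1-\gamma}$. Theorem 9 shows that it cannot be removed when $r$ is proportional to $\ell$. Theorem 8 uses a different argument to reach all widths and the sharp leading constant.

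Section II collects the tools. Section III treats Problem B for $r\le\ell^{1-\gamma}$. Section IV treats Problem A and proportional redundancy, and discusses the results. Section V concludes.

## II. Preliminaries

### A. Notations and Mathematical Definitions

The parameters $k,\ell,r$ are positive integers, and logarithms are natural.

*Table II. Notation.*

| Notation | Description |
|---|---|
| $e_i$ | The $i$th standard basis vector |
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, or operator norm of a matrix |
| $\Vert\cdot\Vert_1,\ \Vert\cdot\Vert_\infty,\ \Vert\cdot\Vert_F$ | Sum norm, maximum norm, Frobenius norm |
| $\sigma_j(X)$ | The $j$th largest singular value of $X$ |
| $X\preceq Y$ | $Y-X$ is positive semidefinite |
| $\operatorname{dist}(z,F)$ | Euclidean distance from $z$ to $F$ |

We use two standard facts about an $\ell\times t$ matrix $G$ with independent $N(0,1)$ entries, where $t\le\ell$ [11]. For $x>0$ and any $f$ that is 1-Lipschitz in the Frobenius norm,
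$$\mathbb E\,\sigma_t(G)\ge\sqrt\ell-\sqrt t,\qquad \Pr[f(G)\le\mathbb Ef(G)-x]\le e^{-x^2/2}.\tag{2}$$

The next theorem is needed only for Theorem 9.

**Theorem 1** (Pisier [10, Theorem 7.13 and Corollary 7.15]). *There is an absolute constant $C_0\ge1$ with the following property. Let $1/2<\alpha\le1$ and $\rho_t=C_0(\alpha-\frac12)^{-1/2}(n/t)^\alpha$. Every origin-symmetric convex body in $\mathbb R^n$ has an invertible linear image $B$ such that, for every integer $t\ge1$:*

1. *on some subspace of codimension less than $t$, we have $\|u\|\le\rho_t\max_{x\in B}\langle u,x\rangle$;*
2. *$B$ is covered by $2^t$ Euclidean balls of radius $\rho_t$.*

### B. Analog Error-Correcting Codes

**Theorem 2** ([2, Theorem 7]; [1, Proposition 5] for $r=1$). *Every linear $[k+r,k]$ code over $\mathbb R$ has $\mathsf h_1\ge k/r$.*

The case $k\le r$ is trivial, since heights are at least 1.

Consider a nonzero matrix with columns $g_1,\dots,g_n$, and let $K\ge1$. We call $g_i$ **$K$-covered** if $g_i=\sum_{j\ne i}\alpha_jg_j$ for some coefficients with $\sum_{j\ne i}|\alpha_j|\le K$. The separation argument of [1], [2] takes the following form for generator matrices.

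**Lemma 3.** *The column $g_i$ is not $K$-covered if and only if some $u$ satisfies*
$$\langle u,g_i\rangle=1,\qquad|\langle u,g_j\rangle|<1/K\quad(j\ne i).\tag{3}$$
*Hence the row space has $\mathsf h_1\le K$ if and only if every column is $K$-covered.*

*Proof.* The admissible combinations form a compact convex set with support function $K\max_{j\ne i}|\langle u,g_j\rangle|$. By the separation theorem, $g_i$ lies outside it exactly when $\langle u,g_i\rangle$ exceeds this value for some $u$. Scaling gives (3). Such a pair $(i,u)$ exists exactly when some codeword has height greater than $K$. ∎

For an integer $K$, any $N$ columns can be protected by $\lceil N/K\rceil$ **block checksums**: split them into blocks of size at most $K$ and append the sum of each block. The $N$ columns and the sums are then all $K$-covered. Appending columns never uncovers a column.

Padding with zeros shows that $\mathsf H(k,\ell,r)$ is nondecreasing in $k$ and $\ell$, and nonincreasing in $r$.

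## III. The Solution of Problem B with $r\le\ell^{1-\gamma}$

### A. Geometric Insights

A column that fails to be $K$-covered lies far outside the symmetric convex hull of the others. Once $K$ exceeds $\sqrt\ell$, the dimension limits the number of such columns, and only they need checksums. We count them by the standard trace bound for perturbed identity matrices [13].

**Theorem 4.** *For all $k,\ell,r$,*
$$\frac{\min\{k,\ell\}}r\le\mathsf H(k,\ell,r)\le\Big\lceil\min\Big\{\frac kr,\ \frac\ell r+\sqrt\ell\Big\}\Big\rceil.$$
*If $r>\ell$, then also $\mathsf H(k,\ell,r)\le\lceil\ell/(r-\ell)\rceil$.*

*Proof.* For the lower bound, take the identity matrix of order $\min\{k,\ell\}$, and use Theorem 2 and monotonicity. Block checksums on all columns give the upper bound $\lceil k/r\rceil$.

Let $K=\lceil\ell/r+\sqrt\ell\,\rceil$, and suppose that exactly $N\ge1$ columns $a_i$ of $A$ are not $K$-covered within $A$. Choose $u_i$ as in (3) for each of them. The $N\times N$ matrix $W=(\langle u_i,a_j\rangle)$ has rank at most $\ell$, so
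$$N^2=(\operatorname{Tr}W)^2\le\ell\|W\|_F^2\le\ell(N+N^2/K^2).$$
Since $K^2-\ell=(K-\sqrt\ell)(K+\sqrt\ell)\ge K\ell/r$, we get $N\le\ell K^2/(K^2-\ell)\le rK$. Thus $r$ block checksums suffice.

If $r>\ell$, append $\Lambda e_1,\dots,\Lambda e_\ell$ with $\Lambda=\max_j\|a_j\|_1$. Every column of $A$ is now 1-covered. Protect the $\ell$ new columns by at most $r-\ell$ block checksums. ∎

To show that the term $\sqrt\ell$ is necessary, we must handle arbitrary parity columns. Let $E$ be their span. We will find a vector $u\perp E$ that isolates one column of $A$, so that all parity entries of the codeword vanish.

The natural choice is the projection of a typical column onto $E^\perp$. There are two obstacles. First, Gaussian unit columns have maximal inner products of order $\sqrt{\log\ell/\ell}$, which is too large. We use columns from a dual BCH code instead. Second, the projection can create large inner products with columns that lie partly in $E$. We absorb those columns until each column is either almost annihilated or almost unchanged. A determinant shows that this process ends quickly.

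### B. Proof of the Lower Bound

**Lemma 5.** *Let $q\ge4$, and let $a_1,\dots,a_k\in\mathbb R^q$ be unit vectors with $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$. Let $E$ be a subspace of dimension at most $r$. Suppose that $0<\eta<1$ and a positive integer $s\le q$ satisfy*
$$(\eta-1/q)\,s>(4\mu^2s^2+3r)\log q.\tag{4}$$
*Then there are an index set $J$ with $|J|<s$ and a symmetric matrix $0\preceq R\preceq I$ of rank at most $r+s$, such that $Rx=x$ on $E$ and*
$$\|a_j-Ra_j\|\le q^{-1/2}\quad(j\in J),\qquad\langle a_j,Ra_j\rangle\le\eta\quad(j\notin J).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $E^\perp$, and let $b_j=\Pi a_j$. Write $A_J$ for the matrix with columns $a_j$, $j\in J$. Define
$$S_J=I+q\sum_{j\in J}b_jb_j^T,\qquad Q_J=\Pi S_J^{-1}\Pi,$$
$$D(J)=q^{-|J|}\det S_J=\det\big(q^{-1}I+A_J^T\Pi A_J\big).$$
For $j\notin J$, the matrix determinant lemma gives
$$D(J\cup\{j\})=D(J)\big(1/q+\langle a_j,Q_Ja_j\rangle\big).$$
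Start with $J=\emptyset$. As long as some $j\notin J$ has $\langle a_j,Q_Ja_j\rangle<1-\eta$, add one such index. Suppose that $|J|$ reaches $s$. Then
$$\log D(J)\le-(\eta-1/q)s.\tag{5}$$

Let $\theta_1\ge\dots\ge\theta_s$ be the eigenvalues of $A_J^TA_J$. They lie in $[0,s]$ and satisfy
$$\sum_t(\theta_t-1)=0,\qquad\sum_t(\theta_t-1)^2\le\mu^2s^2.$$
The matrix $A_J^T\Pi A_J$ is positive semidefinite and differs from $A_J^TA_J$ by a matrix of rank at most $r$, where $r<s$ by (4). So its $t$th eigenvalue is at least $\theta_{t+r}$ for $t\le s-r$. As $1/q+s\le q^2$, it follows that
$$\log D(J)\ge\sum_{t=1}^s\log(1/q+\theta_t)-3r\log q.$$
For every $\theta\ge0$,
$$\log(1/q+\theta)\ge(\theta-1)-4(\theta-1)^2\log q.$$
Indeed, for $\theta\ge1/2$ this follows from $\log(1+x)\ge x-x^2$, and for $\theta<1/2$ the right side is below $-\log q$. Therefore $\log D(J)\ge-(4\mu^2s^2+3r)\log q$, which contradicts (4) and (5).

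So the process stops with $|J|<s$. Put $R=I-Q_J$. We have $0\preceq Q_J\preceq I$. Moreover, $Q_J$ vanishes on $E$ and is the identity on the orthogonal complement of $E+\operatorname{span}\{b_j:j\in J\}$. This gives the rank bound and $Rx=x$ on $E$.

The bound for $j\notin J$ is the stopping condition. For $j\in J$, the relation $S_J\succeq I+qb_jb_j^T$ gives
$$\|Q_Ja_j\|^2\le\langle a_j,Q_Ja_j\rangle=\langle b_j,S_J^{-1}b_j\rangle\le1/q.\qquad∎$$

**Theorem 6.** *Fix $0<\gamma<1$. For all sufficiently large $\ell$, all $k\ge\ell^2$ and all $r\le\ell^{1-\gamma}$,*
$$\mathsf H(k,\ell,r)\ge\frac\gamma{15}\sqrt\ell.$$
*Consequently, $\mathsf H(k,\ell,r)=\Theta_\gamma(\ell/r+\sqrt\ell)$ in this range.*

*Proof.* Let $q$ be the power of two with $\ell/2<q\le\ell$. By monotonicity, it suffices to construct a $q\times k$ matrix with $k=q^2$. Set $d=\lfloor4/\gamma\rfloor+1$, so that $5\le d\le5/\gamma$. Fix $\beta$ with $2/d<\beta<\gamma/2$, and put
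$$\mu=\frac{2d-2}{\sqrt q},\qquad\eta=q^{-\beta},\qquad s=\lceil q^{1-\gamma/2}\rceil.$$
The left side of (4) has order $q^{1-\gamma/2-\beta}$, and the right side is $O(q^{1-\gamma}\log q)$. Hence (4) holds for large $q$.

**Part 1: The columns.** For $c\in\mathbb F_q^d$, define a unit vector $v_c\in\mathbb R^q$ by
$$v_c(x)=q^{-1/2}(-1)^{\operatorname{tr}(c_1x+c_2x^3+\dots+c_dx^{2d-1})},\qquad x\in\mathbb F_q,$$
where $\operatorname{tr}$ is the trace to $\mathbb F_2$. Weil's bound [12, Theorem 5.38] states that $|\sum_x(-1)^{\operatorname{tr}f(x)}|\le(\deg f-1)\sqrt q$ for $f$ of odd degree. Thus $|\langle v_c,v_{c'}\rangle|\le\mu$ for $c\ne c'$.

We also need the classical moment property of these vectors. For uniform $c$, the expectation of $\prod_{i=1}^{2d}v_c(x_i)$ is $q^{-d}$ if the power sums of the $x_i$ of orders $1,3,\dots,2d-1$ vanish, and is zero otherwise. By squaring, that condition makes all power sums of orders $1,\dots,2d$ vanish. By the Vandermonde determinant, it holds exactly when each nonzero field element, and hence also zero, occurs an even number of times.

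So $\langle v_c,w\rangle$ has the same $2d$th moment as it would with independent signs. This moment is at most $(2d-1)!!\,(\|w\|^2/q)^d\le(d\|w\|^2/q)^d$. Markov's inequality gives
$$\Pr\big[|\langle v_c,w\rangle|>q^{-1/2}\big]\le(d\|w\|^2)^d.\tag{6}$$

Let $a_1,\dots,a_k$ be independent copies of $v_c$. Their labels $c$ are distinct with probability at least $1-k^2/q^d\ge1-1/q$.

**Part 2: A finite net.** Every symmetric $0\preceq R\preceq I$ of rank at most $r+s$ equals $XX^T$ for a $q\times(r+s)$ matrix $X$ with $\|X\|\le1$. Round its entries to multiples of $q^{-2}$ to obtain $X_0$. Since $r+s\le q$, we have $\|X-X_0\|\le1/q$. Thus $R_0=X_0X_0^T$ satisfies
$$\|R-R_0\|\le3/q.$$
The set $\mathcal N$ of all such $R_0$ has size at most $(2q^2+1)^{q(r+s)}=e^{o(k)}$.

**Part 3: Decoupling.** Fix $R_0\in\mathcal N$. Call $j\ne i$ a *witness* for $i$ if
$$\|R_0a_j\|^2\le4\eta\qquad\text{and}\qquad|\langle a_i,R_0a_j\rangle|>q^{-1/2}.$$
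Suppose that at least $k/2$ indices have a witness, and select one witness for each. In a uniformly random two-coloring, such an index is red and its witness is blue with probability $1/4$. Hence there is a set $T$ of $k/8$ indices, each with a witness outside $T$.

Fix $T$ and condition on the columns outside it. The events that the indices $i\in T$ have a witness outside $T$ are then independent. By (6), each has probability at most
$$p=k(4d\eta)^d=(4d)^dq^{2-\beta d}=o(1).$$
The union bound over $T$ and $R_0$ is $2^ke^{o(k)}p^{k/8}=o(1)$. We may therefore fix columns with distinct labels such that, for every $R_0\in\mathcal N$, fewer than $k/2$ indices have a witness.

**Part 4: A codeword of large height.** Let $P$ be arbitrary, and let $E$ be its column space. Take $J$ and $R$ from Lemma 5, and $R_0$ from Part 2. Since $s<k/2$, some $i\notin J$ has no witness. Put $u=a_i-Ra_i$.

Then $u\perp E$, so $u^TP=0$. Also $\langle u,a_i\rangle\ge1-\eta$. For $j\in J$,
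$$|\langle u,a_j\rangle|=|\langle a_i,a_j-Ra_j\rangle|\le q^{-1/2}.$$
For $j\notin J\cup\{i\}$, we have $\|Ra_j\|^2\le\langle a_j,Ra_j\rangle\le\eta$, so $\|R_0a_j\|\le\sqrt\eta+3/q\le2\sqrt\eta$. As $j$ is not a witness for $i$,
$$|\langle u,a_j\rangle|\le\mu+q^{-1/2}+3/q\le2d/\sqrt q.$$
The codeword $u^T[A\ P]$ therefore has height at least
$$\frac{(1-\eta)\sqrt q}{2d}\ge\frac{(1-\eta)\gamma\sqrt\ell}{10\sqrt2}\ge\frac\gamma{15}\sqrt\ell.$$
The final assertion follows by combining this with Theorem 4. ∎

## IV. Problem A and Proportional Redundancy

### A. The Lower Bound for Arbitrary Width

The trace lemma of [2] says that vectors $z_1,\dots,z_k\in\mathbb R^k$ with $\|z_i\|_1\le1$ and $i$th entry $z_i(i)\ge\kappa$ span at least $\kappa k$ dimensions. We need a version that tolerates Euclidean perturbations. Its proof uses Lewis's change of basis [14].

**Lemma 7.** *Let $z_1,\dots,z_k\in\mathbb R^k$ satisfy $\|z_i\|_1\le1$ and $z_i(i)\ge\kappa$. Then every subspace $F\subseteq\mathbb R^k$ satisfies*
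$$\max_i\operatorname{dist}(z_i,F)\ge\kappa-\frac{\dim F}k.$$

*Proof.* If some $e_i$ is orthogonal to $F$, the claim is immediate. Otherwise, let $m=\dim F$, and let $h_1,\dots,h_k\in\mathbb R^m$ be the columns of a matrix whose rows form a basis of $F$. These columns are nonzero and span $\mathbb R^m$.

The function $\sum_j\|Th_j\|-\log|\det T|$ tends to infinity when $\|T\|\to\infty$ or $T$ approaches a singular matrix. It therefore has an invertible minimizer. After changing the basis, we may assume that this minimizer is $I$. Differentiating, and then taking the trace, gives
$$\sum_j\frac{h_jh_j^T}{\|h_j\|}=I,\qquad\sum_j\|h_j\|=m.$$

Choose $i$ with $w=\|h_i\|$ minimal, so that $w\le m/k$. Put $y_j=\langle h_j,h_i\rangle/\|h_j\|$. Then $\sum_jy_jh_j=h_i$, which means $e_i-y\perp F$. Moreover,
$$\|y\|_\infty\le w,\qquad y_i=w,\qquad w\|y\|^2\le\sum_j\|h_j\|y_j^2=w^2.$$
Thus $\|e_i-y\|^2\le1-w\le1$, and
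$$\operatorname{dist}(z_i,F)\ge\langle e_i-y,z_i\rangle\ge\kappa-m/k.\qquad∎$$

**Theorem 8.** *For each $0<\epsilon<1/2$ there is $c_\epsilon>0$ such that, for all $k$, all $\ell\ge2$ and all $r\le(1-\epsilon)\ell$,*
$$\mathsf H(k,\ell,r)+1\ge\min\Big\{(1-\epsilon)\frac kr,\ c_\epsilon\sqrt{\frac\ell{\log\ell}}\Big\}.$$

*Proof.* By decreasing $c_\epsilon$, we may assume that $\ell$ is large. Theorem 4 handles $r\le\sqrt\ell$, and monotonicity reduces $k>\ell^2$ to $k=\ell^2$. The claim is trivial for $k\le2r$. So assume $r>\sqrt\ell$ and $2r<k\le\ell^2$. Put
$$s=\lfloor\epsilon r/3\rfloor,\qquad m=r+3s,\qquad N=\Big\lfloor\frac{\epsilon^3\ell}{3072\log(2k+1)}\Big\rfloor.$$
Then $m\le(1+\epsilon)r$, $m/s\le12/\epsilon$ and $r+s\le(1-\epsilon/2)\ell$.

**Part 1: The matrix.** Let $\phi(X)=(\sum_{j>r}\sigma_j(X)^2)^{1/2}$. This is the Frobenius distance from $X$ to the matrices of rank at most $r$, so it is 1-Lipschitz. Let $\mathcal Z$ be the set of $k\times m$ matrices in which each column is an average of $N$ vectors from $\{0,\pm e_1,\dots,\pm e_k\}$. Then
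$$|\mathcal Z|\le(2k+1)^{Nm}\le\exp(\epsilon^2s\ell/256).$$

Let $A$ have independent $N(0,1)$ entries. With probability $1-o(1)$, all its columns have norm at most $2\sqrt\ell$. We claim that, with probability $1-o(1)$, also
$$\phi(AZ_0)\ge\frac\epsilon8\sqrt{s\ell}\;\sigma_{r+s}(Z_0)\qquad\text{for all }Z_0\in\mathcal Z.\tag{7}$$
Fix $Z_0$, and let $U$ consist of its first $r+s$ left singular vectors. Then $\sigma_j(AZ_0)\ge\sigma_{r+s}(Z_0)\sigma_j(AU)$ for $j\le r+s$, so $\phi(AZ_0)\ge\sigma_{r+s}(Z_0)\phi(AU)$. The matrix $AU$ is standard Gaussian. By (2),
$$\mathbb E\,\phi(AU)\ge\sqrt s\,(\sqrt\ell-\sqrt{r+s})\ge\epsilon\sqrt{s\ell}/4,$$
and the inequality in (7) fails for this $Z_0$ with probability at most $\exp(-\epsilon^2s\ell/128)$. A union bound proves the claim. Fix $A$ with both properties.

**Part 2: Relations that are far from low rank.** Suppose that some $P$ gives height $K$ with $K+1<(1-\epsilon)k/r$. Let $E$ be the column space of $P$. Dividing the covering relations of Lemma 3 by $K+1$, we obtain $z_1,\dots,z_k\in\mathbb R^k$ with
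$$Az_i\in E,\qquad\|z_i\|_1\le1,\qquad z_i(i)=\frac1{K+1}.$$
We have $m/k\le(1-\epsilon^2)/(K+1)$. By Lemma 7, every subspace of dimension at most $m$ is at distance at least $\eta:=\epsilon^2/(K+1)$ from some $z_i$. In particular, the $z_i$ span more than $m$ dimensions.

Choose $m$ of them that span a parallelepiped of largest volume, and let $Z$ have these as its columns. By maximality, each column has distance $d_j\ge\eta$ from the span of the others. Hence
$$\sum_{j=1}^m\sigma_j(Z)^{-2}=\operatorname{Tr}\big((Z^TZ)^{-1}\big)=\sum_{j=1}^md_j^{-2}\le m/\eta^2,$$
which implies
$$\sigma_{r+2s}(Z)\ge\eta\sqrt{s/m}.\tag{8}$$

**Part 3: Sparsification.** We use Maurey's sampling argument [15]. Each column of $Z$ is the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_k\}$. Replace it by the average of $N$ independent samples. Computing variances shows that some $Z_0\in\mathcal Z$ satisfies
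$$\|Z-Z_0\|_F^2+\frac{\|A(Z-Z_0)\|_F^2}{4\ell}\le\frac{2m}N.$$
Put $\xi=\sqrt{2m/(sN)}$. Then $\sigma_{s+1}(Z-Z_0)\le\xi$. Since $AZ$ has rank at most $r$, we also have $\phi(AZ_0)\le2\xi\sqrt{s\ell}$. By (7), $\sigma_{r+s}(Z_0)\le16\xi/\epsilon$. Weyl's inequality now gives
$$\sigma_{r+2s}(Z)\le\sigma_{r+s}(Z_0)+\sigma_{s+1}(Z-Z_0)\le17\xi/\epsilon.$$
Together with (8) and $m/s\le12/\epsilon$, this yields $\eta\le300/(\epsilon^2\sqrt N)$. Therefore
$$K+1\ge\epsilon^4\sqrt N/300\ge c_\epsilon\sqrt{\ell/\log\ell}.\qquad∎$$

The hypothesis $r\le(1-\epsilon)\ell$ remains true when $\epsilon$ is decreased. Thus Theorems 4 and 8 give $\mathsf H=(1+o(1))k/r$ under this hypothesis whenever $k/r\to\infty$ and $k/r=o(\sqrt{\ell/\log\ell})$.

### B. The Upper Bound for Proportional Redundancy

We now show that the logarithm in Theorem 8 is necessary. The proof packs sparse sums of columns, in the manner of lower bounds for Gelfand widths [16].

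**Theorem 9.** *There is an absolute constant $C$ such that, for each fixed $0<\epsilon<1$, all sufficiently large $\ell$, all $k$ and all $r\ge\epsilon\ell$,*
$$\mathsf H(k,\ell,r)\le\frac C\epsilon\sqrt{\frac\ell{\log\ell}}\,\log\log\ell.$$

*Proof.* Put $L=\log\log\ell$ and
$$K=\Big\lceil\frac{10^5C_0^2L}\epsilon\sqrt{\frac\ell{\log\ell}}\Big\rceil,\qquad s=\Big\lfloor\frac{K^2}{200\log\ell}\Big\rfloor,\qquad N=\lceil\ell^{5/4}\rceil.$$
For large $\ell$, we have $K\le s\le\ell$.

**Part 1: Choice of a subspace.** Given $A$, identify its column space with $\mathbb R^n$, where $n\le\ell$. All parity columns will lie in this space. Invertible linear maps preserve covering relations. So we may assume that the body
$$B=\{Az:\|z\|_1\le1,\ \|z\|_\infty\le1/s\}$$
satisfies the conclusions of Theorem 1 with $\alpha=1/2+1/L$. Taking $t=\lceil\epsilon\ell/4\rceil$ gives a subspace $E$ of dimension at most $\epsilon\ell/4$ such that
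$$\|u\|\le\rho\max_{x\in B}\langle u,x\rangle\quad(u\perp E),\qquad\rho:=4C_0\sqrt L/\epsilon.$$

Call $a_i$ *exposed* if it is not of the form $x+\sum_{j\ne i}\alpha_ja_j$ with $x\in E$ and $\sum_{j\ne i}|\alpha_j|\le K$. The vectors of this form make up a closed convex set. For an exposed column, separation therefore gives $u_i\perp E$ with $\langle u_i,a_i\rangle=1$ and $|\langle u_i,a_j\rangle|<1/K$ for $j\ne i$. Consequently,
$$\|u_i\|\le\rho(1/s+1/K)\le2\rho/K.$$

**Part 2: Fewer than $N$ columns are exposed.** Suppose instead that $a_1,\dots,a_N$ are exposed. For each $s$-subset $S$ of these indices, take independent random signs $\xi_j$ for $j\in S$, and put $\xi_j=0$ otherwise. Define
$$x_S=\sum_j\xi_ja_j,\qquad w_S=\sum_j\xi_ju_j.$$
We can fix the signs so that
$$|\langle u_i,x_S\rangle-\xi_i|\le1/8\quad(i\le N),\qquad\|w_S\|\le4\rho\sqrt s/K.$$
Indeed, by Hoeffding's inequality the first condition fails with probability at most $2Ne^{-K^2/(128s)}=o(1)$. By Markov's inequality the second fails with probability at most $1/4$.

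If $|S\cap S'|\le s/2$, then $\langle w_S,x_S-x_{S'}\rangle\ge7s/8-5s/8=s/4$. Hence the points $x_S/s$ and $x_{S'}/s$ of $B$ are at distance at least
$$\frac K{16\rho\sqrt s}\ge\frac{\sqrt{\log\ell}}{2\rho}.\tag{9}$$

For a fixed $S$, the fraction of $s$-subsets meeting it in more than $s/2$ elements is at most $2^s(s/N)^{s/2}$. A greedy choice therefore gives at least $(N/(4s))^{s/2}$ sets with pairwise intersections at most $s/2$. For large $\ell$, this number exceeds $2^{t'}$, where $t'=\lceil K^2/2000\rceil$.

By Theorem 1, two of the corresponding points lie in one ball of radius $\rho_{t'}$. Since $\ell/K^2\le\log\ell$, we have $(\ell/K^2)^{1/L}\le e$, and so
$$\rho_{t'}\le C_0\sqrt L\,(2000\ell/K^2)^\alpha\le2000e\,C_0\sqrt{L\ell}/K.$$
Comparing $2\rho_{t'}$ with (9) gives
$$K\le32000e\,C_0^2\epsilon^{-1}L\sqrt{\ell/\log\ell},$$
contrary to the choice of $K$.

**Part 3: The parity columns.** Protect the exposed columns by at most $\lceil N/K\rceil=o(\ell)$ block checksums. Append also two copies of each vector of a basis of $E$. Each copy is 1-covered by the other. If this basis is scaled by a sufficiently large factor, every column of $A$ that is not exposed becomes $(K+1)$-covered.

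We have used at most $\epsilon\ell/2+o(\ell)\le r$ parity columns. By Lemma 3, the height is at most $K+1$. ∎

### C. Discussion

**Discussion on the constructions.** The covering relations supply the decoder. It reports an error when the received vector $y$ has $|y_i-\sum_{j\ne i}\alpha_{ij}y_j|>(K+1)\delta$ for some $i$. The coefficients depend on $A$ but not on the input. Our results concern redundancy and threshold only, and this decoder can cost more than testing block checksums.

The bound $\lceil\ell/r+\sqrt\ell\,\rceil$ uses ordinary column sums. Theorem 9 and the last assertion of Theorem 4 may use parity columns of large norm, which the model permits. The lower bounds hold for parity columns of any norm.

**Connection to error detection for large language models.** Output layers are typically much wider than their input dimension. For $\ell=4096$, $k=131072$ and $r=64$, every $[k+r,k]$ code has height at least 2048. Theorem 4 achieves height at most 128 for every matrix of this shape. So the optimality of partitioned checksums in [2] depends on using one code for all matrices. Theorem 8 gives a range in which that restriction costs nothing asymptotically in the worst case.

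**Further discussion.** For every width and $r\le(1-\epsilon)\ell$, Theorems 4 and 8 determine $\mathsf H$ within a factor $O_\epsilon(\sqrt{\log\ell})$. We have not closed this gap for all $k<\ell^2$, or between the second and third rows of Table I. The leading constant on the plateau, the need for the factor $\log\log\ell$ in Theorem 9, and the behavior at $r=(1+o(1))\ell$ also remain open.

## V. Conclusion

When the code may depend on the stored matrix, the single-error detection threshold is bounded independently of the width. For $k\ge\ell^2$ and $r\le\ell^{1-\gamma}$, its optimal worst-case order is $\ell/r+\sqrt\ell$ times the noise level. For the same widths and $\epsilon\ell\le r\le(1-\epsilon)\ell$, the further gain over $\sqrt\ell$ is a factor $(\log\ell)^{1/2+o(1)}$. For $r\le(1-\epsilon)\ell$ and $1\ll k/r\ll\sqrt{\ell/\log\ell}$, block checksums remain asymptotically optimal among all choices of parity columns.
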